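# A Characterization of Bounded Score Offsets in Two-Stage Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two diffusion scores can both blow up at small noise while their difference stays bounded. For which pooled distributions does this happen for every target with a Lipschitz density ratio? We answer this question for all compactly supported laws. The necessary and sufficient condition is a doubling inequality for the *balanced mass* of a ball, its smallest mass under an exponential tilt. The same condition characterizes the score estimate $\|\nabla s_t\|\le C\sigma_t^{-2}$. On the line, it holds exactly when the law is a log-concave function times a doubling measure. In the plane, convex support and doubling are not sufficient. The answer is unchanged for every strongly log-concave, log-smooth noise. For noise with polynomial tails, convexity is no longer needed, and a sharp dimension threshold determines when the cancellation holds uniformly over bounded reweightings.

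## 1 Introduction

A score-based diffusion model generates data from the log-density gradients of a family of noised distributions (Song et al., 2021). When a target group has few observations, one can keep a score $s_t$ trained on pooled data and learn only the offset
$$
\Delta_t=s_{t,\ell}-s_t=\nabla\log(p_{t,\ell}/p_t)
$$
(Ouyang et al., 2024; Xie et al., 2026). This helps most when the offset is better behaved than either score.

Yang and Madrid Padilla (2026, Proposition 1) prove that it can be. Suppose the pooled density is bounded above and below on a cube and the target-to-pooled ratio is positive and Lipschitz. Then $\Delta_t(x)$ is bounded over all $t>0$ and $x\in\mathbb R^d$, although both scores are singular at the boundary. Their proof combines the Brascamp–Lieb inequality with a bounded reweighting. It does not reveal whether the cancellation needs convexity, a lower bound on the density, or a density at all.

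We determine which pooled laws have this property. Theorem 1 gives the general criterion, Theorems 2 and 3 make it explicit, and Theorem 4 describes its dependence on the noise. Specifically:

- **An exact criterion.** Every Lipschitz ratio has a bounded offset if and only if the balanced mass of the pooled law is doubling. The criterion involves no diffusion and assumes no density.
- **The structure of these laws.** Their support is convex. If the density is bounded above and below near the boundary, the criterion reduces to ordinary doubling. On the line, with no boundary assumption, the laws are exactly the products $e^{-V}\nu$ with $V$ convex and $\nu$ doubling.
- **The role of the noise.** All strongly log-concave, log-smooth noises select the same laws. For noise with tails $|x|^{-\gamma}$, cancellation holds uniformly over bounded reweightings exactly when the pooled law has Assouad dimension below $\gamma-1$. This includes data on curved submanifolds.

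## 2 Related work

**Score offsets in transfer.** Ouyang et al. (2024) express the offset through the posterior mean of the density ratio. Xie et al. (2026) estimate score differences and treat diffusion times above a fixed cutoff. The closest work is Yang and Madrid Padilla (2026). We use their setting and covariance formula, and replace their sufficient condition for boundedness by a necessary and sufficient one.

**Regularity of diffusion scores.** De Bortoli (2022) obtains improved sampling bounds under $\|\nabla s_t\|\le C\sigma_t^{-2}$. He verifies this estimate for a uniform cube and shows, under smoothness assumptions, that it forces convex support. Our Proposition 1 is a version of that observation without smoothness assumptions. Hessian estimates for particular classes appear in Mooney et al. (2024), Brigati and Pedrotti (2024), and Stéphanovitch (2025). Brosse and Dalalyan (2026) give small-noise expansions near boundaries and corners. We know of no earlier characterization of the laws satisfying the uniform estimate.

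**Doubling and log-concavity.** Our third-moment estimate in Lemma 5 extends the self-concordance property that Bubeck and Eldan (2015) use for log-concave laws. The factorization uses a geometric series of operators, an idea due to Rubio de Francia (1984). The sufficiency part of Theorem 4(b) is related to Lipschitz extension by averaging against a doubling measure (Lee and Naor, 2005).

## 3 Methodology

### 3.1 Pooled laws, ratios, and offsets

The pooled law $P$ is a probability measure with compact support $S$, and $K$ is the convex hull of $S$. We normalize so that $S\subset[-1,1]^d$. A *ratio* is a positive Lipschitz function $h$ on $S$, and its target law is proportional to $hP$. We put $L(h)=\operatorname{Lip}(h)/\min_S h$.

The Ornstein–Uhlenbeck forward process has marginals $X_t=m_tX_0+\sigma_t\xi$, where $\xi\sim N(0,I_d)$, $\sigma_t^2=1-m_t^2$, and $m_t$ decreases continuously from one to zero. With $z=x/m_t$ and $v=\sigma_t^2/m_t^2$, the pooled posterior given $X_t=x$ is
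$$
\pi_{z,v}(du)\propto e^{-|u-z|^2/(2v)}P(du).
$$
For $U\sim\pi_{z,v}$, differentiation under the integral gives
$$
\Delta_t(x)=\frac{\operatorname{Cov}(h(U),U)}{m_tv\,\mathbb E h(U)},
\qquad
\nabla s_t(x)=\frac{v^{-1}\operatorname{Cov}(U)-I_d}{\sigma_t^2}.
\tag{1}
$$

**Definition 1 (Bounded offsets).** The law $P$ *has bounded offsets* if $\sup_{t>0,\,x\in\mathbb R^d}|\Delta_t(x)|<\infty$ for every ratio $h$.

We write $\operatorname{Var}(\mu)=\mathbb E_\mu|U-\mathbb E_\mu U|^2$ and
$$
T(P)=\sup_{z\in\mathbb R^d,\ v>0}\frac{\operatorname{Var}(\pi_{z,v})}{v}.
$$

### 3.2 Balanced mass

Balls are closed. A finite measure $\nu$ is *doubling on* a set $E$ if $\nu(B(x,2r))\le C\nu(B(x,r))$ for all $x\in E$ and $r>0$.

An exponential tilt of $P$ only relabels the posteriors $\pi_{z,v}$, but it can change a doubling constant arbitrarily. We therefore remove the effect of tilting before comparing balls.

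**Definition 2 (Balanced mass).** For $x\in\mathbb R^d$ and $r>0$, let
$$
b_P(x,r)=\inf_{\theta\in\mathbb R^d}\int_{B(x,r)}e^{\theta\cdot(u-x)}P(du).
$$
The *balanced dimension* $N(P)$ is the least $N\ge0$ such that
$$
b_P(x,2r)\le 2^N b_P(x,r)\qquad\text{for all }x\in\mathbb R^d,\ r>0.
$$
If there is no such $N$, we set $N(P)=\infty$.

Balanced mass counts only mass that surrounds the center. For example, it vanishes if all mass in the ball lies strictly on one side of a hyperplane through $x$. Both $T(P)$ and $N(P)$ are invariant under similarities and exponential tilts.

## 4 Theory

We state the general criterion first, then its explicit forms, and then the results for other noises.

### 4.1 An exact criterion for cancellation

**Theorem 1 (Characterization of bounded offsets).** *For every compactly supported $P$, the following are equivalent.*

1. *$P$ has bounded offsets.*
2. *The $d$ ratios $h_j(u)=2+u_j$ have bounded offsets.*
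3. *$\sup_{t,x}\sigma_t^2\|\nabla s_t(x)\|_{\rm op}<\infty$.*
4. *$N(P)<\infty$.*

*Moreover, there is a universal constant $C$, independent of $d$, such that*
$$
C^{-1}\{1+N(P)\}\le 1+T(P)\le C\{1+N(P)\},
\tag{2}
$$
*and every ratio satisfies*
$$
\sup_{t,x}|\Delta_t(x)|\le L(h)\bigl\{T(P)+\sqrt{d\,T(P)}\bigr\}.
\tag{3}
$$

*Proof idea.* By (1), each of the first three conditions says that $T(P)<\infty$, so the substance is (2). A widely spread posterior forces a large ball to have far more balanced mass than a small concentric ball. Conversely, if every posterior is concentrated, a tilt that moves the posterior out of a ball must first increase the tilted mass inside it. Convexity in the tilt prevents that mass from decreasing again. Appendix B gives both arguments.

**Corollary 1 (Invariance).** *Bounded offsets are preserved by invertible affine maps, by products of laws, and by reweighting with a measurable function bounded above and away from zero.*

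Affine invariance is not apparent from Definition 1, because the data are transformed while the noise stays isotropic. In particular, whitening the data can neither create nor destroy the cancellation.

### 4.2 Convexity, doubling, and factorization

By (1), an offset is always $O(\sigma_t^{-2})$. Every nonconvex support attains this order.

**Proposition 1 (Nonconvex support).** *If $S$ is not convex, there are $c>0$ and a bounded set $E$ with the following property. For every sufficiently small $t$, one of the ratios $h_j$ satisfies $\sup_{x\in E}|\Delta_t(x)|\ge c\sigma_t^{-2}$.*

Assumption 2 of Yang and Madrid Padilla (2026) requires a polylogarithmic offset envelope at polynomially small times. On a nonconvex support, it therefore fails for some affine ratio.

When the boundary is regular, the criterion becomes ordinary doubling.

**Theorem 2 (Laws with a regular collar).** *Suppose $K$ has nonempty interior. Suppose also that, for some $a_0>0$, the restriction of $P$ to $\{u\in K:\operatorname{dist}(u,\partial K)\le a_0\}$ has a density between two positive constants. Then $P$ has bounded offsets if and only if it is doubling on $K$.*

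*Proof idea.* In the interior, a semiconcavity estimate shows that the optimal tilt at scale $r$ has size $O(1/r)$, so it changes masses only by constants. For the converse, we prove doubling for the sublevel sets of each posterior potential. Appendix C contains the details.

On the line, no boundary hypothesis is needed.

**Theorem 3 (Factorization on the line).** *Let $d=1$, and suppose $P$ is not a point mass. Then $P$ has bounded offsets if and only if*
$$
P(du)=e^{-V(u)}\nu(du),
$$
*where $V:K\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $\nu$ is a finite doubling measure on the interval $K$.*

*Proof idea.* Let $F$ be the Cramér transform of $P$. The measure $e^FP$ is doubling below a location-dependent scale, but not at larger scales. We correct it by a weight $w$ that restores doubling at all scales and varies slowly enough that $V=F+\log w$ remains convex. Appendix D constructs this weight.

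Thus log-concavity and doubling together account for all cancellation on the line. Section 5.1 shows that this description fails in the plane.

### 4.3 Dependence on the forward noise

Now observe $U+\sigma\xi$, where $0<\sigma\le1$ and $\xi$ has a positive $C^1$ density $k$. With $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$, the offset is
$$
\Delta^k_\sigma=\nabla\log\frac{(hP)*k_\sigma}{P*k_\sigma}.
$$
The *Assouad dimension* $\dim_AP$ is the infimum of those $a$ for which some $C$ satisfies
$$
P(B(x,R))\le C(R/r)^aP(B(x,r)),\qquad x\in S,\quad 0<r\le R.
$$

**Theorem 4 (Light and heavy tails).**

*(a) Suppose $k=e^{-W}$, where $W\in C^2$ and $c_WI_d\preceq\nabla^2W\preceq C_WI_d$ with $c_W>0$. Then $\sup_{\sigma,z}|\Delta^k_\sigma(z)|<\infty$ for every ratio if and only if $N(P)<\infty$.*

*(b) Suppose $k(x)\asymp(1+|x|)^{-\gamma}$ with $\gamma>d$, and $|\nabla\log k(x)|\le C/(1+|x|)$. Then the following are equivalent.*

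1. *There is one constant $C$ such that $\sup_{\sigma,z}|\Delta^k_\sigma(z)|\le CL(h)$ for every ratio $h$ and every pooled law proportional to $gP$, with $g$ measurable and $1\le g\le2$.*
2. *$\dim_AP<\gamma-1$.*

*Proof idea.* For (a), we compare a Gaussian posterior with a $k$-posterior having the same mean. For (b), reweighting isolates the interaction between a small ball and distant mass. Boundedness then gives a differential inequality in the radius, which integrates to the dimension bound. See Appendix F.

The uniformity over $g$ parallels the cube result of Yang and Madrid Padilla (2026), which allows any density between fixed bounds. For Gaussian noise this uniformity is automatic.

Part (b) covers Student noise, as used by Xu et al. (2023), with $\gamma-d$ degrees of freedom. It also covers isotropic $\alpha$-stable noise with $\alpha<2$, as used by Yoon et al. (2023), for which $\gamma=d+\alpha$. The required stable-kernel estimates are in Bogdan and Jakubowski (2007).

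## 5 Examples

### 5.1 A density with a variable vanishing order

**Proposition 2 (Convex support and doubling do not suffice).** *Let $\alpha:[0,1]\to[1,\infty)$ be $C^2$, and let $P$ have density proportional to $u_2^{\alpha(u_1)}$ on $[0,1]^2$. Then $P$ is doubling on the square. It has bounded offsets if and only if $\alpha$ is convex.*

Cancellation therefore constrains the order at which the density vanishes along the boundary. Appendix E gives the proof.

### 5.2 Comparing the two types of noise

Table 1 shows that the two criteria are not nested. Its first and last Gaussian entries follow from Lemma 1, and the others follow from Theorem 2 and Proposition 1. The last column applies Theorem 4(b).

*Table 1: Boundedness of offsets. The last column refers to the uniform bound in Theorem 4(b).*

| Pooled law | $\dim_AP$ | Gaussian noise | Tail exponent $\gamma>d$ |
|---|---|---|---|
| Density bounded above and below on a cube | $d$ | Yes | Iff $\gamma>d+1$ |
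| Density $\propto\lvert u\rvert^a$ on $[-1,1]^d$, $a>0$ | $d+a$ | Yes | Iff $\gamma>d+a+1$ |
| Uniform on a sphere | $d-1$ | No | Yes |
| Uniform on a cube, mixed with an interior atom | $\infty$ | No | No |
| Density $\propto e^{-1/u}$ on $[0,1]$ | $\infty$ | Yes | No |

An interval carries purely singular doubling measures (Beurling and Ahlfors, 1956). By Theorem 3 and Corollary 1, purely singular laws with full support on a cube and bounded offsets exist in every dimension.

## 6 Conclusion

Under Gaussian noise, uniform cancellation between pooled and target scores is equivalent to doubling of the balanced mass. It requires convex support, but requires neither a lower density bound nor a density. Polynomial-tailed noise replaces convexity by a dimension condition.

**Limitations.** Our results concern suprema over space and time, and we claim no new estimation rates. An offset can be large in regions that contribute little to integrated risk; the obstruction in Proposition 2 occurs far from the support. Theorem 1 holds in every dimension, but we have an explicit factorization only on the line. We do not treat higher derivatives of the offset.

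## Appendix A. Notation and elementary bounds

Constants $c,C>0$ may change between lines, and $\asymp$ denotes two-sided comparison up to such constants. For a probability measure $\mu\ll P$ concentrated on a set $E$, Jensen's inequality gives
$$
\log\int_Ee^f\,dP\ge\mathbb E_\mu f-\operatorname{KL}(\mu\|P).
\tag{4}
$$
In particular, if $\mu$ has mean $x$ and is concentrated on $B(x,r)$, then
$$
e^{-\operatorname{KL}(\mu\|P)}\le b_P(x,r)\le P(B(x,r)).
\tag{5}
$$

**Lemma 1 (Doubling sublevel sets).** *Let $\pi\propto e^{-\Phi}\nu$, where $\Phi(u)\ge|u-u_0|^2/(2v)$ for $\nu$-almost every $u$. If $\nu(\Phi\le2a)\le D\,\nu(\Phi\le a)$ for all $a>0$, then $\operatorname{Var}(\pi)\le4v\log D$.*

*Proof.* The layer-cake formula gives
$$
\int e^{-\Phi/2}d\nu=\int_0^\infty e^{-a}\nu(\Phi\le2a)\,da\le D\int e^{-\Phi}d\nu.
$$
Thus $\mathbb E_\pi e^{\Phi/2}\le D$, so $\mathbb E_\pi\Phi\le2\log D$. Finally, $\operatorname{Var}(\pi)\le\mathbb E_\pi|U-u_0|^2\le2v\,\mathbb E_\pi\Phi$. ∎

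We apply this lemma as follows. Let $V$ be convex and lower semicontinuous on $K$. Let $\Phi$ be $V+|\cdot-z|^2/(2v)$ minus its minimum over $K$, attained at $u_0$. On $K$, strong convexity gives
$$
\Phi(u)\ge\frac{|u-u_0|^2}{2v},
\qquad
\{\Phi\le2a\}\subset u_0+2\bigl(\{\Phi\le a\}-u_0\bigr).
\tag{6}
$$
Taking $\nu=g\,du$ shows that a density proportional to $ge^{-V}$ on $K$ satisfies
$$
T(P)\le4\log\bigl(2^d\sup g/\inf g\bigr).
\tag{7}
$$

## Appendix B. Proof of the characterization

### B.1 From balanced doubling to posterior concentration

**Lemma 2.** *Let $N=\max\{1,N(P)\}<\infty$. Suppose $\Phi\in C^2(\mathbb R^d)$ and $v^{-1}I_d\preceq\nabla^2\Phi\preceq\kappa v^{-1}I_d$. Then $\pi\propto e^{-\Phi}P$ satisfies $\operatorname{Var}(\pi)\le C_\kappa Nv$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Rescale space so that $Nv=1$, and add a constant to $\Phi$ so that $\pi=e^{-\Phi}P$.

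*An entropy inequality.* Let $\mu\ll\pi$ have mean $x$ and be concentrated on $B(x,R)$, where $R\ge1$. By (5) and the lower Hessian bound,
$$
\log b_P(x,R)\ge\mathbb E_\mu\Phi-\operatorname{KL}(\mu\|\pi)
\ge\Phi(x)+\frac{\operatorname{Var}(\mu)}{2v}-\operatorname{KL}(\mu\|\pi).
$$
The choice $\theta=-\nabla\Phi(x)$ and the upper Hessian bound give
$$
\log b_P(x,1)\le\Phi(x)+\frac{\kappa}{2v}.
$$
Balanced doubling gives $b_P(x,R)\le(2R)^Nb_P(x,1)$. Since $v=1/N\le1$, these three bounds imply
$$
\operatorname{Var}(\mu)\le2\operatorname{KL}(\mu\|\pi)+\kappa+2\log(2R).
\tag{8}
$$

*Tails.* Translate so that $\pi$ has mean zero, and put $\tau^2=\operatorname{Var}(\pi)$. We may assume $\tau\ge1$. The ball $B_0=B(0,2\tau)$ has $\pi$-mass at least $3/4$.

For $R\ge4\tau$, let $E_R=\{R<|u|\le2R\}$. If $\pi(E_R)>0$, take
$$
\mu=\tfrac12\pi(\cdot\mid B_0)+\tfrac12\pi(\cdot\mid E_R).
$$
The two parts are at distance at least $R/2$, so $\operatorname{Var}(\mu)\ge R^2/16$. The measure lies within $4R$ of its mean. Convexity of relative entropy gives $2\operatorname{KL}(\mu\|\pi)\le\log(4/3)-\log\pi(E_R)$. Hence (8) yields
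$$
\pi(E_R)\le C_\kappa R^2e^{-R^2/16}.
$$
Summing over $R=2^j\cdot4\tau$, $j\ge0$, gives $\int_{|u|>4\tau}|u|^2d\pi\le C_\kappa$.

*The central part.* Apply (8) to $\mu=\pi(\cdot\mid B(0,4\tau))$, whose mean $x$ satisfies $|x|\le4\tau$. Then
$$
\tau^2\le\mathbb E_\pi|U-x|^2
\le\operatorname{Var}(\mu)+4\int_{|u|>4\tau}|u|^2d\pi
\le C_\kappa+2\log(16\tau).
$$
This bounds $\tau$ in terms of $\kappa$ alone. ∎

### B.2 From posterior concentration to balanced doubling

Define
$$
M_P(x,v)=\inf_\theta\int e^{\theta\cdot(u-x)-|u-x|^2/(2v)}P(du).
\tag{9}
$$

**Lemma 3.** *If $T=\max\{1,T(P)\}<\infty$, then $b_P(x,2r)\le2e^{2304T}b_P(x,r)$ for all $x$ and $r$.*

*Proof.* Set $v=r^2/(1152T)$ and $M=M_P(x,v)$. Let $A(\theta)$ be the integral in (9), and let $A_B(\theta)$ be the same integral over $B(x,r)$. Then
$$
b_P(x,2r)\le e^{2304T}M,\qquad b_P(x,r)\ge\inf_\theta A_B(\theta).
$$
It suffices to prove $A_B(\theta)\ge M/2$ for all $\theta$. We may assume $M>0$.

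The normalized integrand is the posterior $\pi^\theta=\pi_{x+v\theta,v}$. Its mean is $x+\nabla\log A(\theta)$, and its variance is at most $r^2/1152$. By Chebyshev's inequality,
$$
|\nabla\log A(\theta)|\le r/2
\quad\Longrightarrow\quad A_B(\theta)\ge A(\theta)/2\ge M/2.
\tag{10}
$$

Choose $\theta'$ with $A(\theta')\le2M$. Let $\theta_0$ minimize the coercive function $\log A(\theta)+(r/8)|\theta-\theta'|$. Then $A(\theta_0)\le2M$ and $|\nabla\log A(\theta_0)|\le r/8$.

Now take any $\theta$ not covered by (10). Some $\theta_1$ on the segment from $\theta_0$ to $\theta$ satisfies $|\nabla\log A(\theta_1)|=r/2$. For $E=B(x,r/4)$, Chebyshev's inequality gives
$$
\pi^{\theta_0}(E^c)\le\frac{64}{1152},\qquad
\pi^{\theta_1}(E)\le\frac{16}{1152}.
$$
Cauchy–Schwarz on $E$ and on $E^c$ therefore gives
$$
\int\sqrt{d\pi^{\theta_0}d\pi^{\theta_1}}\le\frac{12}{\sqrt{1152}}=\frac1{\sqrt8}.
$$
It follows that
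$$
M\le A\Bigl(\frac{\theta_0+\theta_1}{2}\Bigr)
=\sqrt{A(\theta_0)A(\theta_1)}\int\sqrt{d\pi^{\theta_0}d\pi^{\theta_1}}
\le\sqrt{\frac{MA(\theta_1)}4}.
$$
Thus $A(\theta_1)\ge4M$, and (10) gives $A_B(\theta_1)\ge2M\ge A_B(\theta_0)$. Since $A_B$ is convex, it is nondecreasing along the segment beyond $\theta_1$. Hence $A_B(\theta)\ge2M$. ∎

*Proof of Theorem 1.* Lemma 2 with $\kappa=1$ and Lemma 3 prove (2).

Cauchy–Schwarz gives $|\operatorname{Cov}(h(U),U)|\le\operatorname{Lip}(h)\operatorname{Var}(\pi_{z,v})$. Also $\operatorname{Var}(\pi_{z,v})\le d$ and $m_t^{-1}=\sqrt{1+v}$. Hence (1) gives
$$
|\Delta_t(x)|\le L(h)(1+\sqrt v)\min\{T(P),d/v\},
$$
which implies (3). In the other direction, write $\Delta_t^{[j]}$ for the offset of $h_j$. Its $j$th coordinate is at least $\operatorname{Var}(U_j)/(3v)$, so
$$
\sum_{j=1}^d|\Delta_t^{[j]}(x)|\ge\frac{\operatorname{Var}(\pi_{z,v})}{3v}.
\tag{11}
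$$
Conditions 1 and 2 are thus equivalent to $T(P)<\infty$. So is condition 3, by (1), and so is condition 4, by (2). ∎

*Proof of Corollary 1.* If $P'$ is the image of $P$ under an invertible linear map $A$, then
$$
b_P(x,r/\|A\|)\le b_{P'}(Ax,r)\le b_P(x,r\|A^{-1}\|).
$$
Thus $N(P')<\infty$ whenever $N(P)<\infty$. Reweighting by $g$ increases $N(P)$ by at most $\log_2(\sup g/\inf g)$. Posteriors of a product law are products, so $T(P\otimes P')\le T(P)+T(P')$. ∎

## Appendix C. Convexity and interior doubling

*Proof of Proposition 1.* A nonempty closed subset of $\mathbb R^d$ is convex if every point has a unique nearest point in it (Motzkin, 1935). Hence some $z_0$ has two nearest points in $S$. Their midpoint $y$ is strictly closer to $z_0$, so $y\notin S$.

As $v\to0$, the convex functions
$$
f_v(z)=v\log\int e^{(z\cdot u-|u|^2/2)/v}P(du)
$$
converge pointwise, and therefore locally uniformly, to $f(z)=\max_{u\in S}(z\cdot u-|u|^2/2)$. Both nearest points are subgradients of $f$ at $z_0$, and hence so is $y$.

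The minimizers $z_v$ of $f_v(z)-y\cdot z+|z-z_0|^2$ thus converge to $z_0$. The mean of $\pi_{z_v,v}$ is $\nabla f_v(z_v)=y-2(z_v-z_0)$, which tends to $y$. Consequently,
$$
\liminf_{v\to0}\operatorname{Var}(\pi_{z_v,v})\ge\operatorname{dist}(y,S)^2>0.
$$
Now apply (11). ∎

**Lemma 4 (Interior doubling).** *Suppose $T(P)\le T<\infty$. Suppose also that $B(x,3\rho)$ lies in the interior of $K$ and that $M_P(\cdot,\rho^2)\ge e^{-H}$ on this ball. Then*
$$
P(B(x,\rho))\ge c,\qquad P(B(x,2r))\le CP(B(x,r))\quad(r>0),
$$
*where $c$ and $C$ depend only on $T$ and $H$.*

*Proof.* Put $\Lambda_v(\eta)=\log\int e^{\eta\cdot u-|u|^2/(2v)}P(du)$, and let $\Lambda_v^*$ be its Legendre transform. Expanding the square in (9) gives
$$
\log M_P(y,v)=\frac{|y|^2}{2v}-\Lambda_v^*(y).
\tag{12}
$$
For $y$ in the interior of $K$, the infimum in (9) has a unique minimizer $\theta(y,v)$, which is smooth in $(y,v)$. The corresponding posterior has mean $y$. Differentiating at the minimizer gives
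$$
\nabla_y\log M_P=-\theta(y,v),\qquad
0\le\partial_v\log M_P\le\frac{T}{2v}.
$$

Set $r_i=2^{-i}\rho$ and $\phi_i=\log M_P(\cdot,r_i^2)$. Then $\phi_i\le0$ and $0\le\phi_{i-1}-\phi_i\le T\log2$. By (12), $\phi_i-|\cdot|^2/(2r_i^2)$ is concave. Moving a distance $r_i$ against the gradient therefore gives
$$
r_i|\nabla\phi_i(y)|\le\phi_i(y)-\inf_{B(y,r_i)}\phi_i+\tfrac12.
$$
Let $a_i=r_i\sup_{B(x,2r_i)}|\nabla\phi_i|$. Since $B(x,3r_i)\subset B(x,2r_{i-1})$, we obtain
$$
a_0\le H+\tfrac12,\qquad a_i\le\tfrac12a_{i-1}+T\log2+\tfrac12.
$$
Hence $|\theta(x,r_i^2)|\le C/r_i$ for all $i\ge0$.

The optimal integrand in (9) is therefore at most $C$ everywhere and at least $c$ on $B(x,r_i)$. By Chebyshev's inequality, at least half of its integral comes from $B(x,\sqrt{2T}r_i)$. For a fixed integer $j\ge0$ with $2^j\ge\sqrt{2T}$, it follows that
$$
cP(B(x,r_i))\le e^{\phi_i(x)}\le CP(B(x,2^jr_i)).
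$$
Consequently,
$$
P(B(x,r_{i+2}))\ge ce^{\phi_{i+2+j}(x)}\ge ce^{\phi_i(x)}\ge cP(B(x,r_i)).
$$
This proves doubling for $r\le\rho/2$. The case $i=0$ also gives $P(B(x,\rho/4))\ge ce^{-H}$, which proves the remaining assertions. ∎

*Proof of Theorem 2. Necessity.* Put $\rho=a_0/12$. The function $M_P(\cdot,\rho^2)$ is positive and continuous in the interior of $K$. Lemma 4 thus gives uniform doubling at all centers in $K$ at distance at least $a_0/2$ from $\partial K$.

At the remaining centers, balls of radius at most $a_0/2$ meet $K$ only in the collar. There $P$ is comparable to Lebesgue measure on the convex body $K$, which is doubling. Balls of radius at least $a_0/4$ have mass bounded below.

*Sufficiency.* Use (6) with $V=0$, so that $u_0$ is the projection of $z$ onto $K$. With $D_0=|z-u_0|$,
$$
\{\Phi\le a\}=K\cap B(z,R_a),\qquad R_a=\sqrt{D_0^2+2va}.
$$
By Lemma 1, it suffices to prove $P(\Phi\le2a)\le CP(\Phi\le a)$ uniformly. If $z\in K$, this follows from doubling.

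Let $z\notin K$. If $\{\Phi\le2a\}$ lies in the collar, the inequality follows from (6) and the density bounds. Otherwise $R_{2a}\ge D_0+a_0$, and concavity of $a\mapsto R_a$ gives $R_a\ge D_0+a_0/2$. Then $\{\Phi\le a\}$ contains $K\cap B(u_0,a_0/2)$, whose mass is bounded below. ∎

## Appendix D. Proof of the factorization

Sufficiency in Theorem 3 follows from Lemma 1. Indeed, the sublevel sets in (6) are intervals, and $\{\Phi\le2a\}$ lies in the concentric triple of $\{\Phi\le a\}$.

For necessity, suppose $P$ has bounded offsets. By Proposition 1 and a similarity, we may assume $S=[0,1]$. Constants below depend only on $T(P)$, except in Lemma 6, where they depend on $\eta$.

### D.1 The exponential tilts

Let $F$ be the Legendre transform of $\theta\mapsto\log\int e^{\theta u}P(du)$. For $x\in(0,1)$, the probability measure
$$
P_x(du)=e^{F(x)+F'(x)(u-x)}P(du)
$$
has mean $x$ and variance $\tau(x)^2=1/F''(x)$. It has the same values of $T$ and $N$ as $P$.

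**Lemma 5.** *There is $c_0\in(0,1)$ such that $\rho=c_0\tau$ extends to a $1/100$-Lipschitz function on $[0,1]$ vanishing at the endpoints. For $x\in(0,1)$ and $r>0$,*
$$
P_x(B(x,\rho(x)))\ge c,\qquad P_x(B(x,2r))\le CP_x(B(x,r)).
\tag{13}
$$
*Moreover, $e^FP\asymp P_x$ on $B(x,8\rho(x))$, and $P(\{0,1\})=0$.*

*Proof.* Let $\pi$ be $P_x$ standardized to mean zero and variance one, and put $N=N(P)$. For $R\ge16$, suppose $a=\pi((R,2R])>0$, and set
$$
\mu=\tfrac23\pi(\cdot\mid[-2,2])+\tfrac13\pi(\cdot\mid(R,2R]).
$$
Its mean $y$ is at least $R/4$, and it is concentrated on $B(y,2R)$. Also $\operatorname{KL}(\mu\|\pi)\le\log(4/3)+\frac13\log(1/a)$. By (5), balanced doubling, and Chebyshev's inequality,
$$
\tfrac34a^{1/3}\le b_\pi(y,2R)\le2^{4N}b_\pi(y,R/8)
\le2^{4N}\pi([R/8,\infty))\le CR^{-2}.
$$
Hence $a\le CR^{-6}$. The left tail satisfies the same bound, so $\mathbb E_\pi|U|^3\le C$.

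Differentiating within the exponential family gives
$$
\tau'(x)=\frac{\mathbb E_{P_x}(U-x)^3}{2\tau(x)^3}.
$$
Thus $\tau$ is Lipschitz. It vanishes at the endpoints because $\tau(x)^2\le x(1-x)$. This gives the choice of $c_0$.

The interval $B(x,8\rho(x))$ lies in $(0,1)$, and $\tau\asymp\tau(x)$ on it. For $y$ in this interval, $F''=\tau^{-2}$ gives
$$
0\le F(y)-F(x)-F'(x)(y-x)=\operatorname{KL}(P_y\|P_x)\le C.
$$
This proves $e^FP\asymp P_x$ there. Applying (4) with $\mu=P_y$ also gives
$$
\log M_{P_x}(y,\rho(x)^2)\ge-\operatorname{KL}(P_y\|P_x)-\frac{\tau(y)^2}{2\rho(x)^2}\ge-C.
$$
Lemma 4 now proves (13).

Finally, an atom of $P$ at zero would give $P_x(\{0\})\to1$ as $x\to0$. This contradicts (13), since $0\notin B(x,\rho(x))$. The other endpoint is treated in the same way. ∎

### D.2 A doubling measure with slowly varying local masses

For $\eta>0$ and $x,y\in(0,1)$, define
$$
\zeta(x)=\int_{1/2}^x\frac{du}{\rho(u)},\qquad
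\chi(x,y)=\operatorname{sech}\bigl(\eta\{\zeta(x)-\zeta(y)\}\bigr).
$$

**Lemma 6.** *For every $\eta>0$, there is a nonzero, finite, absolutely continuous doubling measure $\lambda$ on $[0,1]$ such that*
$$
w(y):=\int\chi(x,y)\lambda(dx)\asymp\lambda(B(y,\rho(y))),\qquad y\in(0,1).
$$

*Proof.* For $x\in(0,1)$, define the kernel
$$
Q(x,E)=\int_0^1\int_{E\cap[0,1]}\frac{\chi(x,y)}{(\rho(y)+|u-y|)^2}\,du\,dy.
$$
Its total mass is at most $2\int_0^1\chi(x,y)\,dy/\rho(y)\le2\pi/\eta$.

*Doubling away from the diagonal.* Let $I=B(x_0,r)$, where $x_0\in[0,1]$ and $r\le1$. Write $jI=B(x_0,jr)$. We claim that
$$
Q(x,2I)\le CQ(x,I)\qquad\text{if }x\notin4I.
\tag{14}
$$
If $y\notin3I$ or $\rho(y)\ge r$, then $\rho(y)+|u-y|$ varies by a factor of at most five over $u\in2I$. Since $I\cap[0,1]$ has length at least $r$, these values of $y$ contribute at most $CQ(x,I)$.

If any other $y$ exists, then $\rho\le2r$ on $4I\cap[0,1]$. By symmetry, assume $x<x_0-4r$, and put $y_0=x_0-3r$. The points $y\in3I$ contribute to $Q(x,2I)$ at most
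$$
2\int_{y_0}^1\chi(x,y)\frac{dy}{\rho(y)}\le\frac4\eta\chi(x,y_0).
$$
The points $y\in[y_0-r,y_0]$ contribute to $Q(x,I)$ at least
$$
\chi(x,y_0)\frac{r^2}{(7r)^2}.
$$
This proves (14).

Consequently, some $D\ge2$ satisfies, for all $x$ and $I$,
$$
Q(x,[0,1])\le D,\qquad Q(x,2I)\le DQ(x,I)+D\mathbf 1_{4I}(x).
$$

*Iteration.* Write $(\mu Q)(E)=\int Q(x,E)\mu(dx)$. Let $\lambda_0$ be Lebesgue measure on $[0,1]$, and set
$$
\varepsilon=\frac1{4D^2},\qquad \lambda=\sum_{n\ge0}\varepsilon^n\lambda_0Q^n.
$$
This measure is finite and absolutely continuous, and $\lambda=\lambda_0+\varepsilon\lambda Q$. Hence
$$
\lambda(2I)\le D\lambda(I)+\varepsilon D\lambda(4I).
$$
If $\lambda(4I)\le2D\lambda(2I)$, the last term is at most $\lambda(2I)/2$, and so $\lambda(2I)\le2D\lambda(I)$. This doubling inequality is trivial for radii at least one. Downward induction over dyadic ranges of radii proves it for all radii.

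*Local masses.* Put $J=B(y,\rho(y))$. On $J$, the oscillation of $\zeta$ is bounded and $\rho\asymp\rho(y)$. Hence $w(y)\ge c\lambda(J)$ and $w\asymp w(y)$ on $J$. Conversely,
$$
\lambda(J)\ge\varepsilon(\lambda Q)(J)
\ge\varepsilon\int_J\int_J\frac{w(y')}{(\rho(y')+|u-y'|)^2}\,du\,dy'\ge cw(y).
\qquad\text{∎}
$$

### D.3 Construction of the two factors

*Proof of necessity in Theorem 3.* Apply Lemma 6 with $\eta=c_0^2/3$. On $(0,1)$, set
$$
\psi=\log w,\qquad V=F+\psi,\qquad \nu=e^VP.
$$

*Convexity.* The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. In the coordinate $\zeta$, we therefore have $|\psi_\zeta|\le\eta$ and $|\psi_{\zeta\zeta}|\le2\eta^2$. Since $F''=c_0^2/\rho^2$,
$$
V''=\frac{c_0^2+\psi_{\zeta\zeta}-\rho'\psi_\zeta}{\rho^2}
\ge\frac{c_0^2-2\eta^2-\eta}{\rho^2}\ge0.
$$
Extend $V$ to the endpoints by its limits, and give them zero $\nu$-mass. Since $P(\{0,1\})=0$, we have $P=e^{-V}\nu$.

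*Small radii.* By Lemma 5, $\nu\asymp w(x)P_x$ on $B(x,8\rho(x))$. Thus (13) gives doubling of $\nu$ at $x$ for $r\le4\rho(x)$. With Lemma 6, it also gives
$$
\nu(B(y,\rho(y)))\asymp\lambda(B(y,\rho(y))),\qquad y\in(0,1).
\tag{15}
$$

*Large radii.* Let $x\in[0,1]$ and $r\ge\rho(x)$, with $r>0$. For $\mu\in\{\nu,\lambda\}$,
$$
c\mu(B(x,r))\le\int_{B(x,2r)\cap(0,1)}\mu(B(y,\rho(y)))\frac{dy}{\rho(y)}\le C\mu(B(x,4r)).
$$
This follows from Tonelli's theorem, because $\{y:|u-y|\le\rho(y)\}$ lies between $B(u,\rho(u)/2)$ and $B(u,2\rho(u))$. By (15), the middle integrals for $\nu$ and $\lambda$ are comparable. In particular, $\nu$ is finite. For $r\ge4\rho(x)$, we conclude that
$$
\nu(B(x,2r))\le C\lambda(B(x,8r))\le C\lambda(B(x,r/4))\le C\nu(B(x,r)).
$$
Thus $\nu$ is doubling on $[0,1]$. ∎

## Appendix E. The variable-order example

*Proof of Proposition 2. Doubling.* Let $x$ lie in the square and let $r\le2$. Since $\alpha$ is Lipschitz and $r|\log(x_2+r)|\le C$,
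$$
(x_2+r)^{\alpha(u_1)}\asymp(x_2+r)^{\alpha(x_1)}
\qquad\text{on }B(x,r)\cap[0,1]^2.
$$
On this set $u_2\le x_2+r$, while $u_2\ge c(x_2+r)$ on a subset of area at least $cr^2$. Thus $P(B(x,r))\asymp r^2(x_2+r)^{\alpha(x_1)}$, which implies doubling.

*Convex $\alpha$.* The Hessian of the log-density, evaluated in a direction $e$, is
$$
\alpha''\log(u_2)e_1^2+\frac{2\alpha'e_1e_2}{u_2}-\frac{\alpha e_2^2}{u_2^2}
\le\frac{(\alpha')^2}{\alpha}e_1^2.
$$
The density is therefore $e^{Cu_1^2}$ times a log-concave function, and (7) applies.

*Nonconvex $\alpha$.* Choose an affine function $l$ describing a chord that lies strictly below $\alpha$ at an intermediate point $y$. There are $\delta,\epsilon>0$ and three disjoint intervals with the following properties. The middle interval is $B(y,\epsilon)$, and $\alpha-l\ge2\delta$ there. The outer intervals have length $\epsilon$, and $\alpha-l\le\delta$ on them.

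Fix $v$, and take $z=(v\theta,-vR)$ with $R\ge1$. Integrating out $u_2$ shows that the posterior density of $U_1$ is comparable to a normalized multiple of
$$
e^{\theta u_1}R^{-\alpha(u_1)},
$$
with constants depending only on $v$ and $\alpha$. The function $e^{\theta u_1}R^{-l(u_1)}$ is monotone. The middle interval therefore has at most $C_vR^{-\delta}$ times the mass of one of the outer intervals, uniformly in $\theta$.

Choose $R$ so that the middle interval has mass at most $1/2$. Then choose $\theta$ so that $\mathbb EU_1=y$. The posterior variance is at least $\epsilon^2/2$. Since $v$ was arbitrary, $T(P)=\infty$. ∎

## Appendix F. Proofs for other noise distributions

Let $\pi(du)\propto k_\sigma(z-u)P(du)$ and $f(u)=\nabla_z\log k_\sigma(z-u)$. Then
$$
\Delta^k_\sigma(z)=\frac{\operatorname{Cov}_\pi(h(U),f(U))}{\mathbb E_\pi h(U)}.
\tag{16}
$$

### F.1 Strongly log-concave noise

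*Proof of Theorem 4(a).* Here $f=\nabla\Phi$, where $\Phi(u)=W((z-u)/\sigma)$. The Hessian bounds give
$$
|\operatorname{Cov}_\pi(h,f)|\le\frac{C_W\operatorname{Lip}(h)}{\sigma^2}\operatorname{Var}(\pi),
\qquad
\sum_j\operatorname{Cov}_\pi(U_j,f_j)\ge\frac{c_W}{\sigma^2}\operatorname{Var}(\pi).
$$
All offsets are thus bounded if and only if $\operatorname{Var}(\pi)\le C\sigma^2$ uniformly. Lemma 2 gives this bound when $N(P)<\infty$.

Conversely, assume the bound, and exclude the trivial case of a point mass. Let $\mu=\pi_{z',v}$ be a Gaussian posterior with mean $x$ and $v\le1/(2C_W)$. Put $\sigma^2=2C_Wv$.

*Matching the mean.* Let $E$ be the linear span of $S-x$. Since $\nabla W$ is a homeomorphism of $\mathbb R^d$, each $\theta\in E$ determines $z$ continuously through $-\nabla\Phi(x)=\theta$. The corresponding posterior is
$$
\pi(du)\propto e^{\theta\cdot(u-x)+O(1)}P(du),
$$
where the remainder is bounded on $S$ uniformly in $\theta$.

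For a unit vector $e\in E$, the variable $e\cdot(U-x)$ has mean zero under $\mu$ and is not almost surely zero. Since $\mu$ and $P$ are equivalent, compactness gives
$$
\inf_{e\in E,\ |e|=1}\int\bigl(e\cdot(u-x)\bigr)_+P(du)>0.
$$
Using $ae^a\ge a$ for $a\ge0$ and $ae^a\ge-1$ for $a<0$, we obtain $\theta\cdot(\mathbb E_\pi U-x)>0$ on every sufficiently large sphere in $E$. Brouwer's theorem then gives a $\theta$ for which $\mathbb E_\pi U=x$.

*Comparing variances.* For this choice, the means agree, so
$$
\begin{aligned}
0&\le\operatorname{KL}(\pi\|\mu)+\operatorname{KL}(\mu\|\pi)\\
&=\frac{\operatorname{Var}(\pi)-\operatorname{Var}(\mu)}{2v}+\mathbb E_\mu\Phi-\mathbb E_\pi\Phi\\
&\le\frac{\operatorname{Var}(\pi)-\operatorname{Var}(\mu)}{2v}+\frac{C_W\operatorname{Var}(\mu)}{2\sigma^2}.
\end{aligned}
$$
Therefore $\operatorname{Var}(\mu)\le2\operatorname{Var}(\pi)\le Cv$. Compact support handles larger $v$. Thus $T(P)<\infty$, and (2) completes the proof. ∎

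### F.2 Polynomial tails

*Proof of Theorem 4(b). Sufficiency.* Choose $a$ with $\dim_AP<a<\gamma-1$. Reweighting by $g$ changes the ball-ratio constant by at most a factor of two, so it suffices to treat $P$.

Let $u_0$ be a nearest point of $S$ to $z$, and put $r=\sigma+|z-u_0|$. On $S$,
$$
\sigma+|z-u|\asymp r+|u-u_0|,\qquad |f(u)|\le C/r.
$$
A dyadic decomposition gives
$$
\mathbb E_\pi|U-u_0|\le Cr\sum_{j\ge0}2^{j(1-\gamma)}\frac{P(B(u_0,2^jr))}{P(B(u_0,r))}\le Cr.
$$
Hence $|\operatorname{Cov}_\pi(h,f)|\le2\sup_S|f|\,\mathbb E_\pi|h(U)-h(u_0)|\le C\operatorname{Lip}(h)$. Now apply (16).

*Necessity: isolating two scales.* Since $k$ is not constant, there are $y_0$, a unit vector $e$, and $c_1,\delta\in(0,1)$ such that $e\cdot\nabla\log k\ge2c_1$ on $B(y_0,\delta)$. Fix $x\in S$, and take $z=x+\sigma y_0$ and $h(u)=1+|u-x|$. Consider the quadratic form
$$
\mathcal Q(g)=\iint g(u)g(u')\{h(u)-h(u')\}\,e\cdot\{f(u)-f(u')\}\,\pi(du)\pi(du').
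$$
By (16) and the hypothesis, $|\mathcal Q(g)|\le C$ whenever $1\le g\le2$, uniformly in $x$ and $\sigma$.

Let $E=B(x,\delta\sigma)$ and $E'=\{|u-x|>C_2\sigma\}$. Choose the constant $C_2\ge2$ so that $|f|\le c_1/\sigma$ on $E'$. For $u\in E$ and $u'\in E'$,
$$
e\cdot\{f(u)-f(u')\}\ge c_1/\sigma,\qquad h(u')-h(u)\ge|u'-x|/2.
$$
The combination
$$
\mathcal Q(1+\mathbf 1_E+\mathbf 1_{E'})-\mathcal Q(1+\mathbf 1_E)-\mathcal Q(1+\mathbf 1_{E'})+\mathcal Q(1)
$$
retains only the interaction between $E$ and $E'$. It gives $\pi(E)\int_{E'}|u-x|\,d\pi\le C\sigma$, and hence
$$
\pi(E)\,\mathbb E_\pi\max\{\sigma,|U-x|\}\le C\sigma.
\tag{17}
$$

*A differential inequality.* Write $p(r)=P(B(x,r))$ and
$$
Z(\sigma)=\int_\sigma^\infty p(r)r^{-\gamma-1}dr,\qquad
Y(\sigma)=\int_\sigma^\infty p(r)r^{-\gamma}dr.
$$
By Tonelli's theorem, these are constant multiples of the $P$-integrals of $\max\{\sigma,|u-x|\}^{-\gamma}$ and $\max\{\sigma,|u-x|\}^{1-\gamma}$. The tail assumption on $k$ turns (17) into
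$$
p(\delta\sigma)\sigma^{-\gamma-1}\le CZ(\sigma)^2/Y(\sigma).
$$
Replacing $\sigma$ by $\delta\sigma$ changes $Y$ and $Z$ only by bounded factors. Thus
$$
(1/Z)'(\sigma)=\frac{p(\sigma)\sigma^{-\gamma-1}}{Z(\sigma)^2}\le\frac{C}{Y(\sigma)}
\tag{18}
$$
for almost every $\sigma\le\delta$. For $\sigma>\delta$, the same bound follows from compact support.

Differentiation of measures gives $\liminf_{r\to0}p(r)/r^d>0$ for $P$-almost every $x$ (Mattila, 1995, Chapter 2). At such a point, $Z(0+)=\infty$ because $\gamma>d$. Since $Y$ is decreasing, integrating (18) from zero gives
$$
Y(\sigma)\le C_3\sigma Z(\sigma)
$$
for a uniform constant $C_3\ge1$.

*The dimension bound.* The part of $C_3\sigma Z(\sigma)$ coming from $r>2C_3\sigma$ is at most $Y(\sigma)/2$. Therefore $Y(\sigma)\le C\sigma^{1-\gamma}p(2C_3\sigma)$. Using monotonicity of $Y$ once more,
$$
Y(r)\le Y(r/(2C_3))\le C_4r^{1-\gamma}p(r).
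$$
The right side equals $-C_4rY'(r)$ almost everywhere. Integration gives, for $r\le R$,
$$
\frac{R^{1-\gamma}p(R)}{\gamma-1}\le Y(R)\le(r/R)^{1/C_4}Y(r)
\le C_4(r/R)^{1/C_4}r^{1-\gamma}p(r).
$$
Hence $p(R)\le C(R/r)^{\gamma-1-1/C_4}p(r)$ on a dense set of centers in $S$. Any other center in $S$ is within $r/2$ of one of these, so the bound extends after changing $C$. Therefore $\dim_AP\le\gamma-1-1/C_4<\gamma-1$. ∎
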